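# Minimum Sufficient Reasons for Reactive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient reason for a temporal effect is a set of input events on a trace that forces the effect. Frenkel and Rutman Moshe allow these sets to be infinite and compare them by inclusion. We ask when there is a *smallest* one, and call a reason *minimum* if no part of it can be exchanged for fewer events. On an ultimately periodic trace, the minimum reasons for an ω-regular effect form an ω-regular set. For LTL effects on such traces, verifying an ultimately periodic minimum reason and deciding whether one exists are EXPSPACE-complete.

We then fix any ω-regular effect over the outputs, and ask whether every trace of a given Mealy machine that satisfies the effect has a minimum reason. For ultimately periodic traces, the answer is always yes if the effect is a conjunction of a safety and a guarantee property, and the problem is $\Pi^0_1$-complete otherwise. For arbitrary traces, the answer is always yes if the effect is a guarantee property, and the problem is $\Pi^1_1$-complete otherwise. For inclusion-minimal reasons, both problems are decidable.

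## 1 Introduction

Formal explainability uses two notions of a concise explanation. A sufficient reason is *minimal* if nothing can be deleted from it, and *minimum* if no other reason has fewer elements [4, 5]. The distinction matters because a minimal reason can be much longer than necessary.

Frenkel and Rutman Moshe [11] recently defined sufficient reasons for infinite traces of reactive systems. They show that a minimal reason need not exist. They also show that on an ultimately periodic trace, or *lasso*, a minimal reason can be chosen ultimately periodic whenever there is one, and can be synthesized in triply exponential time.

Minimum reasons have no counterpart in that theory. Reasons are often infinite, and cardinality does not distinguish infinite sets of events. Still, if one event can replace a hundred others, the exchange clearly improves the explanation. Infinite combinatorics formalizes this as *strong minimality* [1]: two sets are compared by counting only the elements on which they differ. We use this comparison to ask: **which executions have a smallest explanation, and can we tell?**

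The logical method of [11] does not apply directly. Inclusion is an ω-regular relation, whereas adding cardinality comparisons to monadic second-order logic makes it undecidable [14].

**Contributions.** We first consider a single lasso. We prove that its minimum reasons form an effectively ω-regular set (Theorem 1). For LTL effects, verification and existence are EXPSPACE-complete, and synthesis takes doubly exponential time (Theorem 2). Thus the stronger kind of reason can be synthesized within a smaller bound than the one given in [11] for the weaker kind.

Our main result (Theorem 3) asks whether *all* traces of a given system that satisfy the effect have a minimum reason. It classifies every fixed ω-regular effect over the outputs:

| Effect | All lassos | All traces |
|---|---|---|
| guarantee | always | always |
| safety ∧ guarantee, but not guarantee | always | $\Pi^1_1$-complete |
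| any other | $\Pi^0_1$-complete | $\Pi^1_1$-complete |

For the invariant $\Box\mathit{ok}$, for example, every satisfying lasso has a minimum reason, while the question for all traces is not even arithmetical. Finally, we characterize the ω-regular output effects that always admit minimum contrastive explanations (Theorem 4).

## 2 Preliminaries

**Systems and effects.** A system $T$ is a finite deterministic Mealy machine with input propositions $IP$ and output propositions $OP$. Let $\Sigma=2^{IP}$. Each input word in $\Sigma^\omega$ determines exactly one trace. An *effect* $\varphi$ is an ω-regular trace property, possibly given in LTL. It is *over the outputs* if it is a property of the output word alone.

A *safety* property is a closed set in the Cantor topology, and a *guarantee* property is an open set. We write $\operatorname{cl}$ for topological closure, which preserves ω-regularity. We use the effective equivalence of nondeterministic Büchi automata (NBAs), deterministic Muller automata and the logic S1S, and the fact that every nonempty ω-regular set contains a lasso [20].

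**Sets of events.** An *event* is a pair in $\mathbb N\times IP$. We identify a set $X$ of events with the word given by $X[t]=\{a\mid (t,a)\in X\}$. The *weight* of a finite word $u$ is $\|u\|=\sum_t|u[t]|$. We write $X\sim Y$ if $X$ and $Y$ differ in finitely many elements.

**Explanations [11].** Let $\pi\models\varphi$ be a trace of $T$. For a set $D$ of events, let $\pi^D$ be the trace obtained by flipping the inputs in $D$, and put
$$\mathcal D=\{D\mid \pi^D\not\models\varphi\}.$$
The traces $\pi^D$ with $D\in\mathcal D$ are the *contrastive explanations* (CEs). A set $R$ is a *sufficient reason* (SR) if every trace that agrees with $\pi$ on $R$ satisfies $\varphi$. Equivalently, $R$ meets every member of $\mathcal D$. The SRs form a nonempty upward-closed family.

Decomposing a path into cycles and a simple path gives the following standard fact.

**Observation 1.** For a finite weighted graph with least cycle mean $\mu$, there is a constant $\gamma$ such that every path of length $\ell$ has weight at least $\mu\ell-\gamma$.

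## 3 Running Example

Consider a system with inputs $s,s',x$ and output $\mathit{ok}$. The inputs $s$ and $s'$ are two copies of a signal, and a *session* is a maximal interval on which that signal holds. The input $x$ denotes the use of a key that is valid for one session. The system emits $\mathit{ok}$ until the copies disagree or the key has been used in two different sessions.

Let the effect be $\Box\mathit{ok}$, and take a trace with agreeing copies, infinitely many sessions, and no $x$. A set is an SR iff it contains all $s$- and $s'$-events, and the $x$-events of all sessions except at most one. Each choice of the exceptional session gives a minimal SR.

If the session lengths alternate between 1 and 100, then omitting a long session saves 99 more events than omitting a short one. The minimum SRs are the minimal SRs that omit a long session. If the lengths are $1,2,3,\dots$, every choice can be improved. That trace has minimal SRs but no minimum SR.

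## 4 Definitions

**Definition 1 (Minimum reasons).** For countable sets, write $X\prec Y$ if $|X\setminus Y|<|Y\setminus X|$. A member $Y$ of a family $\mathcal F$ is *minimum* if no $X\in\mathcal F$ satisfies $X\prec Y$. A *minimum SR* is a minimum member of the family of SRs. A *minimum CE* is a trace $\pi^D$ with $D$ minimum in $\mathcal D$.

Every minimum member is inclusion-minimal. If a family has a finite member, then its members of least cardinality are minimum. Two sets whose differences are both infinite are incomparable.

**Example 1.** The two notions can differ in existence even on a lasso. Let all inputs always hold, and let $\varphi=i_1\,\mathcal U\,(i_2\wedge\Box(i_3\wedge i_4))$. The minimal SRs are the sets $R_n$ that contain $i_1$ before time $n$, $i_2$ at time $n$, and $i_3,i_4$ from time $n$ on. Passing from $R_n$ to $R_{n+1}$ adds two events and removes three, so there is no minimum SR.

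For $X\sim Y$, the *gain* of $X$ over $Y$ is $|Y\setminus X|-|X\setminus Y|$. We call $Y\in\mathcal F$ *nearly minimum* if the gains over $Y$ of the members $X\sim Y$ are bounded above.

**Lemma 1.**

1. If $\mathcal F$ is upward closed, then $Y\in\mathcal F$ is minimum iff no member $X\sim Y$ has positive gain over $Y$.
2. If $\mathcal F$ is upward closed and $Y$ is nearly minimum, then every member $X\sim Y$ of largest gain is minimum.
3. Every family has the same minimum members as its upward closure.

*Proof.* (1) Positive gain implies $X\prec Y$. Conversely, let $X\in\mathcal F$ satisfy $X\prec Y$. Then $k=|X\setminus Y|$ is finite. Choose $Z\subseteq Y\setminus X$ of size $k+1$. The set $(X\cup Y)\setminus Z$ contains $X$, differs finitely from $Y$, and has gain 1.

(2) Gains add along successive finite changes. Hence nothing has positive gain over $X$, and (1) applies.

(3) If $X\subseteq X'\prec Y$, then $X\prec Y$, so minimum members stay minimum in the upward closure. A minimum member of the closure is inclusion-minimal, and therefore belongs to the original family. ∎

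**Problem Definition.** Given $T$, $\varphi$ and a lasso $\pi\models\varphi$, *verification* asks whether a given lasso $R$ is a minimum SR. *Existence* asks whether there is a minimum SR, and *synthesis* asks for one.

For a fixed effect $\varphi$ over $OP$, we also consider two problems whose instance is a system with outputs $OP$ and any finite set of inputs:

- $\mathrm{AllLassos}(\varphi)$: does every lasso trace that satisfies $\varphi$ have a minimum SR?
- $\mathrm{AllTraces}(\varphi)$: does every trace that satisfies $\varphi$ have a minimum SR?

For minimal SRs these two problems coincide and are decidable, because the set of offending input words is definable in S1S.

## 5 Minimum Sufficient Reasons on a Given Trace

### 5.1 Logical Encoding of Minimum Reasons

**Theorem 1.** Let $\varphi$ be an ω-regular effect and let $\pi\models\varphi$ be a lasso trace of $T$. The minimum SRs form an effectively ω-regular set. In particular, if a minimum SR exists, then an ultimately periodic one exists.

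To prove this, we move all counting into one auxiliary word. By the closure properties of NBAs, we can construct an NBA $\mathcal A$ that accepts $(\iota,R)$ iff $R$ is an SR for the trace with input $\iota$. Fix $\iota$, not necessarily a lasso. Let $d_n(q)$ be the least weight of a word $u\in\Sigma^n$ such that $\mathcal A$ can reach $q$ on $(\iota[0,n),u)$, or $\infty$ if there is no such word.

**Lemma 2.** $R$ is a minimum SR iff $\mathcal A$ has an accepting run $q_0q_1\dots$ on $(\iota,R)$ such that, for all $n$:

1. $d_{n+1}(q_{n+1})=d_n(q_n)+|R[n]|$;
2. $d_n(q_n)\le d_n(q)$ for every state $q$ from which $(\iota,R)[n,\infty)$ is accepted.

*Proof.* By Lemma 1(1), an SR $R$ is minimum iff $\|R[0,n)\|\le d_n(q)$ for every $n$ and every $q$ that accepts the $n$-th suffix.

Suppose this holds, and take any accepting run. The choice $q=q_n$ gives $\|R[0,n)\|=d_n(q_n)$, and both conditions follow. Conversely, condition 1 gives this equality by induction, and condition 2 then gives the required inequalities. ∎

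Define the *comparison word* $\kappa(\iota)$ as follows. Its $n$-th letter records which of the statements
$$d_n(q)\le d_n(q'),\qquad d_{n+1}(q')=d_n(q)+k\quad(0\le k\le|IP|)$$
are true. Its alphabet is finite, and it is computable from $\iota$. Lemma 2 yields an S1S formula $\theta$, computable from $T$ and $\varphi$, such that
$$R\text{ is a minimum SR for the trace with input }\iota\iff\theta(\iota,\kappa(\iota),R).\tag{1}$$

*Proof (of Theorem 1).* Let $\iota$ be a lasso. For each $q$, the words $u$ such that $\mathcal A$ can reach $q$ on $(\iota[0,|u|),u)$ form a regular language. By Parikh's theorem, their pairs $(|u|,\|u\|)$ form an effectively semilinear set. Each statement recorded in $\kappa(\iota)$ is therefore a Presburger-definable property of $n$, and such properties are effectively ultimately periodic [12]. Thus $\kappa(\iota)$ is a computable lasso, which we substitute into (1). ∎

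### 5.2 Complexity of Verification and Synthesis

The automaton $\mathcal A$ can be doubly exponential in an LTL effect, and constructing $\kappa(\iota)$ adds a further cost. The algorithms below avoid the comparison word.

**Theorem 2.** For LTL effects and lasso traces, verification and existence of minimum SRs are EXPSPACE-complete. Both are in PSPACE for every fixed effect. If a minimum SR exists, an ultimately periodic one can be computed in doubly exponential time.

Let $\mathcal B$ be the NBA that reads $R$, guesses a set $D$ disjoint from $R$ letter by letter, and runs an NBA for $\neg\varphi$ on $\pi^D$. It accepts exactly the sets that are not SRs. It has at most $m=|T|\,|\pi|\,2^{O(|\varphi|)}$ states, and we may assume $m\ge|IP|$. Moreover, it is *antitone*: a transition on a letter is also available on every subset of that letter. Let $S(u)$ be the set of states that $\mathcal B$ can reach on $u$.

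Consider the full letter $IP$. Its transition relation has an idempotent power with exponent $1\le p\le 2^{m^2}$. Let $f$ be the word of $p$ full letters, so that $f$ and $ff$ induce the same relation on states. Call the multiples of $p$ *checkpoints*. For a set $Y$ and a checkpoint $n$, define
$$Y^{(n)}=f\cdot Y[n+p,\infty),\qquad K_n(Y)=\{q\mid Y^{(n)}\text{ is not accepted from }q\}.$$
For $|u|=n$ we then have
$$uY^{(n)}\text{ is an SR}\iff S(u)\subseteq K_n(Y).\tag{2}$$

If a state accepts $Y^{(n+p)}=f\cdot Y[n+2p,\infty)$, then it accepts $ff\cdot Y[n+2p,\infty)$, and by antitonicity it accepts $Y^{(n)}$. Hence $K_n(Y)\subseteq K_{n+p}(Y)$. Let $K(Y)$ be the eventual value of this sequence.

For a set $K$ of states, consider the deterministic automaton with states $(S(u),|u|\bmod p)$ that accepts $u$ iff $|u|$ is a checkpoint and $S(u)\subseteq K$. Let $G_K$ be its restriction to the reachable states from which acceptance is possible. Weight each transition by the size of its letter, and let $\mu_K$ be the least cycle mean of $G_K$, or $\infty$ if there is no cycle. Enlarging $K$ cannot increase $\mu_K$.

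**Lemma 3.** Let $Y$ be an SR. Then $\mu_{K(Y)}$ is finite, and $Y$ is nearly minimum iff the *excess* $\|Y[0,n)\|-\mu_{K(Y)}\,n$ is bounded above.

*Proof.* Write $K=K(Y)$ and $\mu=\mu_K$. For every checkpoint $n$, the set $Y[0,n)Y^{(n)}$ contains $Y$, so (2) gives $S(Y[0,n))\subseteq K$. The path of $Y$ therefore stays in $G_K$, and $\mu$ is finite. Let $\gamma$ be the constant of Observation 1 for $G_K$.

Suppose the excess is bounded above, and let $X\sim Y$ be an SR. Since $K(X)=K$, the path of $X$ also stays in $G_K$. For large $n$, the gain of $X$ is
$$\|Y[0,n)\|-\|X[0,n)\|\le\|Y[0,n)\|-\mu n+\gamma,$$
which is bounded independently of $X$.

Conversely, suppose $Y$ is nearly minimum. Pumping a cycle of mean $\mu$ gives a constant $\gamma'$ and arbitrarily long words $u$ accepted by $G_K$ with $\|u\|\le\mu|u|+\gamma'$. When $n=|u|$ is large, $K_n(Y)=K$, so $uY^{(n)}$ is an SR. Its gain over $Y$ is at least
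$$\|Y[0,n)\|-\mu n-\gamma'-p|IP|.$$
Thus the excess is bounded above along infinitely many $n$. By Observation 1, it never drops by more than $\gamma$ between a time and any later time. It is therefore bounded above everywhere. ∎

*Proof (of Theorem 2).*

**Membership for verification.** First check that $\mathcal B$ rejects $R$. Form the graph $H_R$ whose vertices pair a set $S(u)$ with the position $j$ of the lasso $R$ reached after $|u|$ steps. The edge for a letter $A$ has weight $|A|-|R[j]|$. A vertex $(S,j)$ is a *target* if no state of $S$ accepts the suffix of $R$ at $j$.

By Lemma 1(1), $R$ fails to be minimum iff some path from the initial vertex to a target has negative weight. If such a path exists, there is one of length polynomial in $|H_R|$ and $m$: either delete all its cycles, or pump one negative simple cycle. We can guess this path in space polynomial in $m+|R|$.

**Membership for existence.** By Lemmas 1 and 3, a minimum SR exists iff there are a set $K$ with $\mu_K<\infty$ and a word $Y$ such that:

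- (a) $Y$ is an SR;
- (b) $K(Y)\subseteq K$;
- (c) $\|Y[0,n)\|-\mu_Kn$ is bounded above.

Inclusion suffices in (b), because it implies $\mu_K\le\mu_{K(Y)}$.

Condition (a) is recognized by the complement of $\mathcal B$. Condition (b) says that at every positive checkpoint, and for every $q\notin K$, some $f$-successor of $q$ accepts the remaining suffix. Once the checkpoints are marked, an alternating Büchi automaton with $O(m)$ states checks this.

Complementation costs $2^{O(m\log m)}$ states [15], and removing alternation costs $2^{O(m)}$ states [17]. Both constructions can be explored in polynomial space. Adding a counter modulo $p$, we obtain an NBA $\mathcal N$ for (a) and (b) with $N=2^{\mathrm{poly}(m)}$ states.

We claim that $\mathcal N$ accepts a word satisfying (c) iff some reachable accepting state lies on a closed walk of mean at most $\mu_K$. Such a walk gives a suitable lasso. Conversely, consider the values in (c) at the successive visits of an accepting run to one recurring accepting state. They lie in a discrete set and are bounded above, so they cannot always increase.

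The closed walk can be chosen of length $2^{\mathrm{poly}(m)}$. To see this, decompose it into simple cycles. If none has mean below $\mu_K$, then all have mean $\mu_K$, and one passes through the accepting state. Otherwise, go from that state to a cycle of smaller mean, repeat the cycle, and return. The denominator of $\mu_K$ is at most $|G_K|$, so $2N\,|IP|\,|G_K|$ repetitions pay for the two connecting paths.

Thus we can compute $p$, guess $K$, compute $\mu_K$, and guess the walk, all in space polynomial in $m$.

**Synthesis.** The same search finds a nearly minimum lasso $Y$ in time $2^{\mathrm{poly}(m)}$. The weights of paths from the initial vertex of $H_Y$ to its targets are bounded below, so a shortest-path computation finds a lightest such path that is simple. If its label is $u$, then $uY[|u|,\infty)$ is minimum by Lemma 1(2).

**EXPSPACE hardness.** We start from a finite-word form of the $\exists\forall$ problem for quantified LTL (cf. [19]). An instance is an LTL formula $\psi$ over a fixed set $V$ of propositions and one more proposition $y$. A *solution* is a nonempty finite word over $2^V$ all of whose labelings by $y$ satisfy $\psi$.

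Solvability is EXPSPACE-hard by the usual reduction from tiling a corridor of width $2^n$ [21], which we recall. Write the cells row by row. Each cell is a bit string that holds its column number and its tile, with a marker $\mathit{cell}$ on the first position. A formula of polynomial size checks the format, the column counter, the horizontal constraints, and the first and last tile. For the vertical constraints, put
$$\mathit{same}=\mathit{cell}\wedge\bigwedge_{i<n}\big(\bigcirc^i\mathit{bit}\leftrightarrow\Diamond(y\wedge\bigcirc^i\mathit{bit})\big).$$
If $y$ holds only once, at the start of a cell, then $\mathit{same}\wedge\bigcirc(\neg\mathit{same}\ \mathcal U\ y)$ identifies the preceding cell in that column. In this case $\psi$ requires the two tiles to match.

Add a proposition $\mathit{end}$ to $V$. Relativizing the temporal operators gives a formula $\psi'$ of linear size that evaluates $\psi$ on the prefix up to and including the first $\mathit{end}$. Let $T$ be the one-state system with inputs $y$, $e$, and $v,\bar v$ for each $v\in V$. Let all inputs always hold on $\pi$. Define
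$$\mathit{valid}=\bigwedge_v(v\vee\bar v),\qquad\mathit{exact}=\bigwedge_v(v\leftrightarrow\neg\bar v),$$
$$\varphi_1=\Box\mathit{valid}\wedge\big(e\vee\neg(\mathit{exact}\ \mathcal U\ (\mathit{exact}\wedge\mathit{end}))\vee\psi'\big),$$
$$\varphi_2=\Box\mathit{valid}\wedge\big(\Diamond\Box\mathit{exact}\rightarrow(\Box\Diamond\mathit{end}\wedge\Diamond\Box(\mathit{end}\rightarrow\bigcirc\psi'))\big).$$

Both effects hold on $\pi$, and for both, every SR meets every pair $\{(t,v),(t,\bar v)\}$. Call a set *lean* if it contains exactly one event of each pair and nothing else. A lean set encodes a word $w$ over $2^V$. Every trace that agrees with $\pi$ on this set satisfies $\Box\mathit{valid}$ and coincides with $w$ wherever $\mathit{exact}$ holds. One such trace is exact everywhere, for each choice of $y$ and $e$.

For verification, use $\varphi_1$. Let $R$ consist of $(0,e)$ and the lean set encoding $\{\mathit{end}\}^\omega$. This is an SR. An SR $X\sim R$ has positive gain iff it is lean. A lean $X\sim R$ is an SR iff its word, up to the first $\mathit{end}$, is a solution. Hence $R$ is minimum iff $\psi$ has no solution.

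For existence, use $\varphi_2$. Its second conjunct is unaffected by finite changes, so from any SR that is not lean we can delete an event. Every lean SR is minimum, since each removed event must be replaced by its partner. Finally, cut the word of a lean set after each $\mathit{end}$. The set is an SR iff there are infinitely many pieces and all but finitely many are solutions. Hence a minimum SR exists iff $\psi$ has a solution. ∎

## 6 Minimum Sufficient Reasons on All Traces

**Theorem 3.** Fix an ω-regular effect $\varphi$ over the outputs.

1. If $\varphi$ is a conjunction of a safety and a guarantee property, then $\mathrm{AllLassos}(\varphi)$ holds for every system. Otherwise it is $\Pi^0_1$-complete.
2. If $\varphi$ is a guarantee property, then $\mathrm{AllTraces}(\varphi)$ holds for every system. Otherwise it is $\Pi^1_1$-complete.

We prove existence first. We then show that all the remaining effects can simulate simple monitors, and use these to encode counter machines.

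### 6.1 Effects That Always Have Minimum Reasons

For a language $L$, put
$$L_2=L,\qquad L_1=\operatorname{cl}(L)\setminus L,\qquad L_0=L\cap\operatorname{cl}(L_1).\tag{3}$$
The language $L$ is the intersection of a closed and an open set iff $L_0=\emptyset$. Indeed, if $L=C\cap U$ with $C$ closed and $U$ open, then $L_1$ and its closure avoid $U$. Conversely, if $L_0=\emptyset$, then $L=\operatorname{cl}(L)\setminus\operatorname{cl}(L_1)$. In particular, if $L$ is ω-regular, both conjuncts can be chosen ω-regular.

**Lemma 4.** Every nonempty closed ω-regular family $\mathcal F\subseteq\Sigma^\omega$ contains a lasso $Y$ such that $\|Y[0,n)\|-\|X[0,n)\|$ is bounded above, uniformly in $X\in\mathcal F$ and $n$.

*Proof.* The members of $\mathcal F$ are the labels of the infinite paths in the trimmed deterministic automaton of its prefixes. Let $Y$ go to a cycle of least mean and repeat it, and apply Observation 1. ∎

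**Lemma 5.** Let $\pi\models\varphi$, where the ω-regular effect $\varphi$ may also mention inputs. A minimum SR exists if $\varphi$ is a guarantee property. It also exists if $\pi$ is a lasso and $\varphi$ is a conjunction of a safety and a guarantee property.

*Proof.* A guarantee property is forced by a finite prefix of $\pi$. It therefore has a finite SR, and hence a minimum one.

Now let $\varphi=C\cap U$, with $C$ closed, $U$ open, and both ω-regular. The map $D\mapsto\pi^D$ is continuous, so every $D$ with $\pi^D\notin C$ has a finite subset with the same property. The SRs for $C$ are the sets that meet all these finite sets, so they form a closed family. The family is ω-regular because $\pi$ is a lasso. Take $Y$ from Lemma 4, and let $R_0$ be a finite SR for $U$.

Then $Y\cup R_0$ is an SR for $\varphi$. It is nearly minimum, because every SR for $\varphi$ is an SR for $C$. Lemma 1(2) completes the proof. ∎

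### 6.2 Monitors

**Definition 2 (Monitor).** A *monitor* is a complete deterministic finite automaton over $\Sigma$ whose states have levels in $\{0,1,2\}$. It starts at level 0, and no transition decreases the level. It *rejects* an input word if its eventual level is 1, and *accepts* it otherwise. A *safety monitor* uses only levels 0 and 1.

**Lemma 6.** Let $\varphi$ be an ω-regular effect over the outputs. If $\varphi$ is not a conjunction of a safety and a guarantee property, then from any monitor we can compute a system that satisfies $\varphi$ exactly on the accepted inputs. If $\varphi$ is not a guarantee property, the same holds for safety monitors.

*Proof.* Let $L$ be the output language of $\varphi$. In the first case, take the languages (3). In the second, let $L_1$ be the complement of $L$, and let $L_0=L\cap\operatorname{cl}(L_1)$. In both cases $L_0\ne\emptyset$, and $L_i\subseteq\operatorname{cl}(L_j)$ for $i<j$. The language $L_1$ is disjoint from $L$, and the others are contained in $L$.

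Each $L_j$ has finitely many residuals $u^{-1}L_j$. Fix a lasso in each nonempty one. The system simulates the monitor, tracks the residuals of its own output, and starts by emitting the chosen lasso of $L_0$.

Suppose the level rises from $i$ to $j$ after output $u$. Since $u$ extends to a word of $L_i\subseteq\operatorname{cl}(L_j)$, the residual $u^{-1}L_j$ is nonempty, and the system switches to its chosen lasso. If the eventual level is $j$, the whole output lies in $L_j$. ∎

The SRs of this system depend only on which inputs the monitor accepts, so we speak of SRs of the monitor.

**Example 2.** Over one input $x$, a monitor can reject exactly the words in $\emptyset^*\{x\}^\omega$. On input $\emptyset^\omega$, the family $\mathcal D$ consists of the sets $[s,\infty)\times\{x\}$, and the SRs are the infinite sets. Neither family has an inclusion-minimal member.

Together with Lemmas 5 and 6, this also determines when the minimal reasons of [11] always exist.

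**Corollary 1.** An ω-regular effect over the outputs has a minimal SR on every satisfying lasso of every system iff it is a conjunction of a safety and a guarantee property.

### 6.3 Encoding Counter Machines

A monitor cannot count, but a minimum reason has to compare sizes. We use these comparisons to check the zero tests of a counter machine.

For a finite set of counters $c$, let $\Gamma$ consist of a letter $b$ and the letters $\mathit{inc}_c,\mathit{dec}_c,\mathit{test}_c$. A *program* is a finite $\Gamma$-labeled graph with an initial vertex. Its *runs* are the labels of the infinite paths from that vertex.

Let $w$ be a run. A *block* is a maximal interval of $b$'s. Cutting $w$ after each $\mathit{test}_c$ gives the *$c$-segments*, the last of which may be infinite. For a $c$-segment $I$, let $A_I$ be its $\mathit{dec}_c$-positions, and let $B_I$ be its $\mathit{inc}_c$- and $\mathit{test}_c$-positions. These sets, taken over all counters and segments, partition the positions that do not carry $b$.

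A finite segment *fails* if $|A_I|\ge|B_I|$, that is, if it has more decrements than increments. A run is *good* if it has infinitely many blocks and finitely many failing segments.

**Lemma 7.** Given a recursively enumerable relation $\rho$ on the positive integers, we can compute a program such that:

1. every counter is tested between any two occurrences of $b$;
2. there is a good run iff there is an infinite chain $n_0\,\rho\,n_1\,\rho\,n_2\cdots$;
3. if $1\,\rho\,1$, there is an ultimately periodic good run.

*Proof.* Represent a register $r$ by two counters $c,c'$, with the instructions
$$r{+}1=\mathit{inc}_c\,\mathit{dec}_{c'},\qquad r{-}1=\mathit{dec}_c\,\mathit{inc}_{c'},\qquad\mathrm{zero}(r)=\mathit{test}_c\,\mathit{test}_{c'}.$$
The *value* of $r$ is its net change since the last $\mathrm{zero}(r)$, or since the start. The instruction $\mathrm{zero}(r)$ closes no failing segment iff this value is 0. With an auxiliary register $a$, define
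$$\mathrm{pos}(r)=(r{-}1;\,a{+}1)^+;\ \mathrm{zero}(r);\ (r{+}1;\,a{-}1)^*;\ \mathrm{zero}(a).$$
Started with $a=0$, this can be completed without failure iff $r>0$, and it then restores all values.

Take a nondeterministic Minsky machine [16] that, started with $n$ in register $r_0$ and zero elsewhere, can halt with $n'$ in $r_0$ iff $n\,\rho\,n'$. The program executes $(r_0{+}1)^+$ and then repeats the following round:

- Write $b$.
- For each register $r\ne r_0$, including $a$, perform any sequence of steps $r{\pm}1$, followed by $\mathrm{zero}(r)$.
- Execute $\mathrm{pos}(r_0)$.
- Follow the control graph of the machine to its halting state, using $\mathrm{zero}$ and $\mathrm{pos}$ for its branches.

Item 1 is immediate. A good run completes infinitely many rounds, and from some round on no test fails. The values of $r_0$ at the beginnings of these rounds form a chain. Conversely, a chain gives a run without failures. If $1\,\rho\,1$, we can repeat the same computation in every round. ∎

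For a run $w$, let $G_w$ be the graph on $\mathbb N$ with the following edges:

- **(E1)** all edges between $A_I$ and $B_I$, for each segment $I$;
- **(E2)** all edges between a $b$-position and a decrement position;
- **(E3)** all edges between $b$-positions in different blocks.

Let $G'_w$ be the graph without (E3). In both graphs, a finite automaton reading $w[s]\cdots w[t]$ can decide whether $s<t$ are adjacent. The edges (E3) model the sessions of Section 3.

Let $Y_w$ contain all $b$-positions and, for each segment $I$, the set $B_I$ if $|B_I|\le|A_I|$, and $A_I$ otherwise. This is a vertex cover of both graphs.

**Lemma 8.** Let $w$ be a run in which every counter is tested between any two blocks. Let $X$ be a vertex cover of $G\in\{G_w,G'_w\}$.

1. If $X\sim Y_w$, the gain of $X$ over $Y_w$ is at most the number of $b$-positions outside $X$. If infinitely many segments fail, this number is 0.
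2. If $w$ is good and $X$ omits infinitely many decrement positions, then $G$ has a vertex cover $X'\prec X$ with the same $b$-positions.

*Proof.* (1) For each $I$, the cover $X$ contains $A_I$ or $B_I$. If both are infinite, then $X\sim Y_w$ forces $X$ to contain the side chosen by $Y_w$. Otherwise, $Y_w$ chose a finite side of least size. Hence $X$ gains nothing on $A_I\cup B_I$.

For a failing segment, $A_I$ is nonempty and disjoint from $Y_w$. If infinitely many segments fail, then $X$ omits some decrement position. By (E2), it contains every $b$-position.

(2) All segments of $w$ are finite, and only finitely many fail. So $X$ omits a position of $A_I$ for some $I$ with $|A_I|<|B_I|$, and consequently $B_I\subseteq X$. All neighbors of $B_I$ lie in $A_I$, so we can take $X'=(X\setminus B_I)\cup A_I$. ∎

### 6.4 Complexity of the Two Problems

*Proof (of Theorem 3).* The positive statements are Lemma 5.

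**Membership.** By Theorem 1, existence is decidable for each lasso, so $\mathrm{AllLassos}(\varphi)$ is in $\Pi^0_1$.

For arbitrary traces, translate the formula $\exists R.\,\theta$ from (1) into a deterministic Muller automaton. Since $\kappa(\iota)$ is computable from $\iota$, acceptance of $(\iota,\kappa(\iota))$ is an arithmetical property of $\iota$, uniformly in $T$. The same is true of satisfying $\varphi$. Quantifying universally over $\iota$ places $\mathrm{AllTraces}(\varphi)$ in $\Pi^1_1$.

**$\Pi^1_1$ hardness.** Deciding that a recursively enumerable relation has no infinite chain is $\Pi^1_1$-hard, since this includes well-foundedness of computable trees [18]. Take the program of Lemma 7 and replace $b$ by $b^+$. This does not affect the existence of good runs, and it lets us choose the block lengths freely.

We build a safety monitor with inputs $\Gamma\cup\{x\}$. Until it enters a sink, it checks that exactly one proposition of $\Gamma$ holds at each step, and that the resulting word labels a path of the program. If this check fails, it enters a rejecting sink. When $x$ occurs for the second time, it enters the rejecting sink if the two $x$-positions are adjacent under (E1)–(E3), and an accepting sink otherwise.

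Consider an accepted input. If it reaches the accepting sink, it has a finite SR, and hence a minimum SR. Otherwise it contains at most one $x$ and, by König's lemma, spells a run $w$. Flipping any single $\Gamma$-event causes rejection, so every SR contains $E_\Gamma=\mathbb N\times\Gamma$.

Suppose $x$ occurs exactly once, at time $s$. Then every SR contains
$$Z=E_\Gamma\cup\{(t,x)\mid t>s\text{ and }t\text{ is adjacent to }s\}.$$
Adding all events at times up to $s$ turns $Z$ into an SR. That SR is nearly minimum, so a minimum SR exists.

Suppose $x$ never occurs. Then the SRs are exactly the sets $E_\Gamma\cup(X\times\{x\})$ where $X$ is a vertex cover of $G_w$. We distinguish four cases.

- If $w$ ends in $b^\omega$, the positions before the last block form a finite cover, so a minimum cover exists.
- If the block lengths are bounded, then $Y_w$ is nearly minimum by Lemma 8(1), because a cover omits $b$-positions from at most one block.
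- If infinitely many segments fail, then $Y_w$ is minimum by Lemma 8(1).
- Otherwise, $w$ is good and has blocks of unbounded length. Suppose $X$ is a minimum cover. By Lemma 8(2) and (E3), it omits only finitely many decrement positions and $b$-positions, say $k$ in total. Add them, and remove a block of length greater than $k$ that was contained in $X$. The result is a cover $X'\prec X$, a contradiction.

Thus some accepted input has no minimum SR iff the program has a good run, that is, iff $\rho$ has an infinite chain. Lemma 6 turns the monitor into a system for $\varphi$.

**$\Pi^0_1$ hardness.** Given a Turing machine, let $\rho=\{(1,1)\}$ if it halts, and $\rho=\emptyset$ otherwise. Take the program of Lemma 7 unchanged. Its blocks have length 1, so we replace (E3) by the mechanism of Example 2.

The new monitor has an additional input $z$, and its accepting sink has level 2. It behaves as before, using only (E1) and (E2), unless $z$ occurs at a step before which no $x$ has occurred. At the first such step, provided the format check succeeds, it acts as follows.

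- If $b$, $x$ and $z$ all hold, it moves to level 1. It stays there until it reads a position that has $b$ but lacks $x$ or $z$, and then enters the accepting sink.
- Otherwise, it enters the accepting sink immediately.

Inputs that reach the accepting sink have finite SRs. Inputs that stay at level 0 and contain one $x$ have minimum SRs, by the argument with $Z$ above. The remaining accepted inputs spell a run $w$ and contain neither $x$ nor $z$. For such an input, $R$ is an SR iff:

- (i) $E_\Gamma\subseteq R$;
- (ii) $\{t\mid(t,x)\in R\}$ is a vertex cover of $G'_w$;
- (iii) for every $b$-position $s$, the set $R$ contains $(t,x)$ or $(t,z)$ for some $b$-position $t\ge s$.

Indeed, flipping $x$ at two adjacent positions causes rejection. So does flipping $x$ and $z$ at all $b$-positions from some $b$-position on. Every set of flips that avoids $E_\Gamma$ and causes rejection contains a set of one of these two kinds.

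The set $E_\Gamma\cup(Y_w\times\{x\})$ is an SR. If $w$ is not good, then it has finitely many $b$'s or infinitely many failing segments. In both cases this SR is nearly minimum, by Lemma 8(1).

Now let $w$ be good, and suppose $R$ is a minimum SR. By Lemma 8(2), $R$ omits the $x$-events of only finitely many decrement positions, say $k$. By (iii), it contains infinitely many $x$- or $z$-events at $b$-positions. Add the former $k$ events and delete $k+1$ of the latter. Conditions (i) and (iii) survive. Condition (ii) holds because every edge of $G'_w$ has a decrement position as an endpoint. This contradicts the choice of $R$.

Hence some accepted lasso has no minimum SR iff the program has an ultimately periodic good run, that is, iff the Turing machine halts. Lemma 6 completes the reduction. ∎

## 7 Contrastive Explanations

On lassos, minimum CEs are guaranteed by the same class of effects as minimum SRs. On arbitrary traces, safety takes the place of guarantee.

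**Theorem 4.** Let $\varphi$ be an ω-regular effect over the outputs.

1. On a lasso trace, the minimum members of $\mathcal D$ form an effectively ω-regular set.
2. In every system, every satisfying lasso that has a CE has a minimum CE iff $\varphi$ is a conjunction of a safety and a guarantee property.
3. In every system, every satisfying trace that has a CE has a minimum CE iff $\varphi$ is a safety property.

*Proof.* (1) By Lemma 1(3), we may replace $\mathcal D$ by its upward closure. The proof of Theorem 1 uses only upward closure and an NBA for the pairs $(\iota,R)$, so it applies unchanged.

(2) Let $\varphi=C\cap U$ as in Lemma 5. If some $\pi^D$ lies outside $C$, then $\mathcal D$ has a finite member, and hence a minimum one. Otherwise $\mathcal D=\{D\mid\pi^D\notin U\}$ is closed. Its upward closure is ω-regular and, by compactness, closed. Lemmas 4 and 1 give a minimum member. The converse follows from Example 2 and Lemma 6.

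(3) If $\varphi$ is a safety property, then a nonempty $\mathcal D$ has a finite member. Otherwise, $\neg\varphi$ is not a guarantee property. Lemma 6 then gives a system with one input bit that violates $\varphi$ exactly on the closed set $0^*1^*0^\omega\cup0^*1^\omega$. Consider the input $\iota=0^11^20^31^4\cdots$.

The CEs with input in $0^*1^*0^\omega$ differ finitely from one another. Aligning their interval of ones with a long interval of ones in $\iota$ gives unbounded gain. The CEs with input $0^s1^\omega$ also differ finitely from one another. Their gain over the CE with input $1^\omega$ is the number of zeros minus the number of ones in $\iota[0,s)$, which is unbounded above. So no CE is minimum. ∎

## 8 Related Work

*Sufficient reasons and contrastive explanations:* We use the definitions of Frenkel and Rutman Moshe [11], and Theorem 1 is the counterpart for minimum reasons of their periodicity theorem. Minimum explanations have been studied for finitely many features [4] and for finite executions of reactive systems [5]. Explanations over finite words are developed for LTL in [9] and for automata in [7]. In these settings, a minimum reason exists by finiteness. The temporal implicants of Ferrère, Maler and Ničković [8] are an earlier form of sufficient reason for temporal formulas.

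*Temporal causality:* Under the subset similarity relation, the cause of [10] consists of the inputs whose set of agreements with $\pi$ is an SR. Carelli, Finkbeiner and Siber [6] prove that safety and guarantee effects have causes in the same class, while obligation effects need not. The closedness step in Lemma 5 is an instance of their result. They study the topological class and automaton size of the whole cause, whereas we study the existence of an optimal member of the family of SRs.

*Strong minimality and counting:* Definition 1 is taken from infinite matching theory [1]. Hollom and Randall Shaw [13] give, among other counterexamples, a graph without a strongly minimal vertex cover. Our reductions need graphs that a finite automaton describes along an input word, and in which the existence of such a cover depends on a computation. Detecting incorrect zero tests by comparing weights is familiar from weighted automata [2], as is the use of recurring counter computations for analytical lower bounds [3].

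## 9 Conclusions

Infinite sufficient reasons can be compared by size. On a single lasso, the resulting notion stays within ω-regular reasoning, and for LTL effects its decision problems are EXPSPACE-complete. Over all lassos or all traces of a system, each ω-regular output effect either guarantees minimum reasons or makes their existence undecidable, and its topological class determines which.

For minimum contrastive explanations on a lasso we obtain decidability, but we do not determine the exact complexity.
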